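\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{ex}[defn]{Example}
\newtheorem{thrm}[defn]{Theorem}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\mmm}{\mathscr{M}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf Exact Non-Euclidean Kalman Filtering and D'Atri Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

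\begin{abstract}
A Kalman filter is usually carried to a manifold by linearizing about the current estimate, and the result is regarded as an approximation. This paper determines when it is exact for a constant-gain filter with isotropic linear coefficients, whose sensor measures the Riemannian logarithm of the signal at the current estimate. On a Cartan--Hadamard manifold of bounded curvature, the filter equals the intrinsic conditional expectation if and only if geodesic reflections preserve volume, the gain is given by the Euclidean algebraic Riccati equation, and the prior is the corresponding Riemannian Gaussian. The posterior is then a Riemannian Gaussian at all times, at any noise level, and priors with square-integrable relative density are forgotten exponentially fast. The geometric condition holds for covariance matrices and for the Markowitz space. Among universal covers of closed negatively curved manifolds, it singles out the symmetric spaces.
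\end{abstract}

\noindent{\itshape Keywords:} Intrinsic Conditional Expectation, Kalman--Bucy Filter, Finite-Dimensional Filter, D'Atri Space, Riemannian Gaussian, Covariance Forecasting.

\noindent{\bf Mathematics Subject Classification (2020):} 60G35, 93E11, 58J65, 53C25, 91G10.

\section{Introduction}
Many signals of interest, covariance matrices among them, take values in curved spaces. Their least-squares estimate is the intrinsic conditional expectation, which minimizes the conditional expected squared distance to the signal. In \cite{KH}, Kratsios and Hyndman proposed computing it on a Cartan--Hadamard manifold by posing a linear model in the tangent space at the latest estimate, running a Kalman filter there, and returning through the exponential map. Their forecasts of covariance matrices and efficient portfolios were more accurate than those obtained with a fixed base point. The question behind that work is whether such a filter can produce the intrinsic conditional expectation itself. There is reason to doubt it: a change of base point is a non-linear change of coordinates, and the filter makes one at every instant.

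Earlier results give either approximations or equations which do not close. Approximate Kalman filters on manifolds are developed in \cite{Darling,HLP,BaranBergmann}, and in \cite{BB} an invariant filter on Lie groups is shown to be a stable observer. In \cite{SM}, filtering with manifold-valued observations is reduced to a classical non-linear filtering problem. In \cite{AL,ABG}, equations are derived for the barycenter of an evolving law, with coefficients depending on the whole law. In \cite{KSY}, it is shown that the estimation algebra on a closed manifold is infinite-dimensional for every non-constant observation function. That obstruction concerns a fixed sensor, whereas the sensor of \cite{KH} moves with the estimate.

This paper answers the question for a coordinate-free form of the model of \cite{KH}, with isotropic coefficients and constant gain, on every Cartan--Hadamard manifold of bounded curvature. Theorem~\ref{thm_main} lists all the manifolds, gains and priors for which the filter is exact. The manifolds are the D'Atri spaces \cite{DN}, a class containing all symmetric spaces. On them the gain is the Euclidean one, with no curvature correction, and the posterior is the Riemannian Gaussian law studied in \cite{SBBM}. On any other manifold of this kind, no positive gain and no prior with finite second moment make the filter exact, even for a short time. Theorem~\ref{thm_stab} shows that the exact filter is exponentially stable.

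Sufficiency rests on the intertwining of Markov processes \cite{RP,DF}. The closest earlier result is due to Pal and Shkolnikov \cite{PS}, who couple two Euclidean diffusions using a positive solution of a wave equation. Lemma~\ref{lem_kernel} is a version of their coupling on manifolds, with an additional drift. What is added in this direction is the identification of that coupling with the Kalman filter. Necessity is the harder part, since exactness is a statement about the barycenter alone and gives no form for the posterior. Its proof combines the pathwise likelihood of \cite{Clark} and the rapid switching of relaxed control theory \cite{Warga} with an analytic continuation to signed controls and a semiclassical limit. The stability proof adapts the variance-decay method of \cite{KM}. No theorem of \cite{KH} is used.

Section 2 fixes notation and Section 3 describes the relevant geometry. The filter and the main results are given in Section 4, and are specialized to covariance matrices in Section 5. Section 6 summarizes, and the longer proofs are in the appendix.

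\section{Preliminaries and Notation}
The following assumption is in force throughout.
\begin{ass}
$\mmm$ is a complete, simply connected Riemannian manifold of dimension $n\geq1$, with sectional curvatures in $[-k^2,0]$ for some $k>0$.
\end{ass}
The distance is $d$, the Riemannian volume is $dx$, and $\Log_m$ is the inverse of $\Exp_m$. Put
\[
f(m,x)=f_m(x)\triangleq\tfrac12 d^2(m,x).
\]
Subscripts on $\nabla$, $\Delta$ and $\Hess$ indicate the variable. The function $f$ is smooth, with $\nabla_mf=-\Log_mx$ and $\nabla_xf=-\Log_xm$. The standard comparison theorems give
\begin{equation}\label{eq_comp}
\mathrm{Id}\leq\Hess_xf\leq kd\coth(kd)\,\mathrm{Id},
\qquad |\Log_xm-\Log_xm'|\leq d(m,m').
\end{equation}
Hence, if a law $\pi$ has finite second moment, $m\mapsto\int f(m,x)\pi(dx)$ is $1$-strongly convex. Its unique minimizer $\operatorname{bar}(\pi)$ is the only zero of $m\mapsto\int\Log_mx\,\pi(dx)$, and
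\begin{equation}\label{eq_bar}
d(m,\operatorname{bar}(\pi))\leq\Big|\int\Log_mx\,\pi(dx)\Big|.
\end{equation}
A Brownian motion of speed $q$ is a diffusion with generator $\frac q2\Delta$. It does not explode on $\mmm$. Stochastic integrals are It\^o integrals unless marked by $\circ$, and $\mathcal E$ denotes the stochastic exponential. See \cite{Hsu} for stochastic calculus on manifolds.

\section{The Geometry of D'Atri Spaces}
The mean of a Euclidean Gaussian is its center because reflection in the center preserves the law. On a manifold, the reflection in $m$ preserves the distance to $m$ but may distort volume.
\begin{defn}[D'Atri Space]
$\mmm$ is a D'Atri space if, for every $m$, the geodesic reflection $x\mapsto\Exp_m(-\Log_mx)$ preserves volume.
\end{defn}
Symmetric spaces are D'Atri spaces, since their reflections are isometries. So are the harmonic spaces of Damek and Ricci \cite{DR}, which need not be symmetric. By a theorem of Szab\'o, the metric of a D'Atri space is real analytic in normal coordinates; see \cite{Szabo} and the survey \cite{KPV}.

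\begin{defn}[Riemannian Gaussian]
For $m\in\mmm$ and $P>0$, let
\[
G_{m,P}(dx)\triangleq Z(m,P)^{-1}e^{-d^2(m,x)/2P}\,dx,
\]
where $Z(m,P)$ is the normalizing constant.
\end{defn}
The facts collected next belong to the existing theory of D'Atri spaces. A proof is included in Appendix~\ref{app_geom}.
\begin{prop}[Properties of D'Atri Spaces]\label{prop_geom}
$\mmm$ is a D'Atri space if and only if
\begin{equation}\label{eq_DA}
\Delta_mf(m,x)=\Delta_xf(m,x)\qquad\text{for all }m,x\in\mmm .
\end{equation}
In that case:
\begin{enumerate}
\item[(i)] $Z(m,P)=Z(P)$ does not depend on $m$, $\operatorname{bar}(G_{m,P})=m$, and
\[
\delta(P)\triangleq\int d^2(m,x)\,G_{m,P}(dx)=2P^2Z'(P)/Z(P);
\]
\item[(ii)] if $n=2$, the curvature is constant;
\item[(iii)] if $\mmm$ covers a closed manifold of negative curvature, it is a symmetric space.
\end{enumerate}
\end{prop}

\section{Intrinsic Conditional Expectation and Exact Filtering}
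The linear model of \cite[Section 5]{KH} is posed for $\tilde X=\Log_mX$, where $X$ is the signal and $m$ is the latest estimate. The drift of $\tilde X$ is $A\tilde X$, and $\tilde X$ is observed in white noise. In normal coordinates at $m$, this drift is the vector field $x\mapsto-A\Log_xm$. To obtain a model free of coordinates, the coefficients are taken here to be scalars, the signal noise to be Riemannian Brownian motion, and the base point to be updated continuously.

\begin{defn}[Geodesic Kalman--Bucy Filter]\label{defn_filter}
Let $A\in\rr$, $q,r,K>0$ and $o\in\mmm$, and let $\mu$ be a law on $\mmm$ with finite second moment. The signal $X$, the $\rr^n$-valued observation $Y$, and the filter $m$ with gain $K$ solve
\begin{equation}\label{eq_model}
\begin{aligned}
dX_t&=-A\Log_{X_t}m_t\,dt+\sqrt q\,E_t\circ dB_t, & X_0&\sim\mu,\\
dY_t&=U_t^{-1}\Log_{m_t}X_t\,dt+\sqrt r\,dW_t, & Y_0&=0,\\
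dm_t&=K\,U_t\circ dY_t, & m_0&=o.
\end{aligned}
\end{equation}
Here $B$ and $W$ are standard Brownian motions in $\rr^n$, and $X_0,B,W$ are independent. The orthonormal frames $E_t$ and $U_t$ are parallel along $X$ and $m$, with $U_0$ fixed and $E_0$ a measurable function of $X_0$.
\end{defn}
The last equation is the continuous-time form of the update $m\mapsto\Exp_m(KU(Y_{t+h}-Y_t))$. When $A=0$, the signal is a Brownian motion unaffected by the filter. In general $(m,X)$ is a diffusion with generator
\begin{equation}\label{eq_gen}
\tfrac{rK^2}{2}\Delta_m-K\ip{\nabla_mf}{\nabla_m}+\tfrac q2\Delta_x+A\ip{\nabla_xf}{\nabla_x}.
\end{equation}
By \eqref{eq_comp}, this operator maps $1+f_o(m)+f_o(x)$ to at most a constant multiple of itself. Therefore the system does not explode, and second moments are locally bounded in time.

Let $\G_t$ be the completed filtration of $Y$. It is also that of $m$, since $KY$ is the anti-development of $m$. Let $\pi_t$ be the law of $X_t$ given $\G_t$. The intrinsic conditional expectation is
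\[
\hat X_t\triangleq\operatorname{bar}(\pi_t).
\]
It minimizes $\ee[d^2(\,\cdot\,,X_t)]$ over all $\G_t$-measurable random points. The filter is called \emph{exact on $[0,T]$} if $m_t=\hat X_t$ almost surely, for almost every $t\in[0,T]$.

\begin{thrm}[Classification of Exact Filters]\label{thm_main}
Let $T>0$. The filter of Definition~\ref{defn_filter} is exact on $[0,T]$ if and only if all of the following hold:
\begin{enumerate}
\item[(a)] $\mmm$ is a D'Atri space;
\item[(b)] $P\triangleq rK$ solves $q+2AP-P^2/r=0$, that is, $K=A+\sqrt{A^2+q/r}$;
\item[(c)] $\mu=G_{o,P}$.
\end{enumerate}
In that case $m$ is a Brownian motion of speed $P^2/r$ and, for every $t\geq0$,
\[
\pi_t=G_{m_t,P},\qquad \hat X_t=m_t\quad\text{a.s.},\qquad \ee[d^2(m_t,X_t)]=\delta(P).
\]
\end{thrm}
Sufficiency is proved in Appendix~\ref{app_suff} and necessity in Appendix~\ref{app_nec}. Some consequences and complements come first.

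\subsection{Filtering Equations and Stability}
Under (a)--(c), the intrinsic conditional expectation satisfies the closed equation
\[
d\hat X_t=\big(A+\sqrt{A^2+q/r}\big)\,U_t\circ dY_t .
\]
In particular, the circular requirement in \cite{KH} that the model be linearized at its own conditional expectation has a solution. Proposition~\ref{prop_geom} also turns Theorem~\ref{thm_main} into a characterization of symmetry.

\begin{cor}[Rigidity]
Fix $A\in\rr$ and $q,r,T>0$. If $\mmm$ is a surface, some gain and prior make the filter exact on $[0,T]$ if and only if the curvature is constant. If $\mmm$ covers a closed manifold of negative curvature, this happens if and only if $\mmm$ is symmetric.
\end{cor}

On a D'Atri space, a failure of condition (c) has only a transient effect.
\begin{thrm}[Exponential Stability]\label{thm_stab}
Assume (a) and (b), and let $\mu=u_0G_{o,P}$ with $\chi^2\triangleq\int(u_0-1)^2\,dG_{o,P}<\infty$. There is an $\alpha>0$, depending only on $n,k,P$ and satisfying $\alpha\geq P^{-1}-(n-1)k^2$, such that for all $t\geq0$
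\[
\ee\|\pi_t-G_{m_t,P}\|_{L^1}\leq\chi\,e^{-q\alpha t/2},
\qquad
\ee[d(m_t,\hat X_t)]\leq\chi\sqrt{\delta(P)}\,e^{-q\alpha t/2}.
\]
\end{thrm}

Without condition (a), a finite-dimensional posterior can still be obtained by changing the model. Let $\mathsf h_s$ be the heat kernel of $\frac12\Delta$ and put $\Log^s_mx\triangleq s\nabla_m\log\mathsf h_s(m,x)$. In Euclidean space this equals $\Log_mx$.
\begin{prop}[Heat Kernel Filter]\label{prop_heat}
Let $P_0>0$ and $\dot P_t=q+2AP_t-P_t^2/r$. In \eqref{eq_model}, replace both logarithms by $\Log^{P_t}$ and the gain by $P_t/r$, and let $\mu=\mathsf h_{P_0}(o,x)dx$. Then $\pi_t=\mathsf h_{P_t}(m_t,x)dx$ for every $t$, whether or not $\mmm$ is a D'Atri space.
\end{prop}
In this variant $m_t$ determines the posterior, but it is not asserted to be its barycenter. Both results are proved in Appendix~\ref{app_suff}.

\section{Covariance Matrices and the Markowitz Space}
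The space $\mathscr P_D^+$ of positive-definite matrices, with metric $\operatorname{tr}(\Sigma^{-1}d\Sigma\,\Sigma^{-1}d\Sigma)$, is a symmetric Cartan--Hadamard manifold. So is the Markowitz space $\rr\times\rr^D\times\mathscr P_D^+$, which parameterizes efficient portfolios in \cite{KH}. Theorems~\ref{thm_main} and~\ref{thm_stab} therefore apply to both, for any number of assets. On a Riemannian product with a product prior, \eqref{eq_model} splits into independent systems. Exactness thus persists when each factor has its own $A,q,r$, with the corresponding gain and Gaussian prior.

If $e^{x_1},\dots,e^{x_D}$ denote eigenvalues, then on $\mathscr P_D^+$ one has \cite{SBBM}
\[
Z(P)=C_D\int_{\rr^D}e^{-|x|^2/2P}\prod_{i<j}\sinh\frac{|x_i-x_j|}{2}\,dx .
\]
\begin{ex}[Two Assets]
For $D=2$, the case tested numerically in \cite{KH}, $Z(P)$ is proportional to $Pe^{P/4}\operatorname{erf}(\sqrt P/2)$. Under (b) and (c), the least mean squared error of any estimate of the covariance matrix from the observations is therefore
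\[
\delta(P)=2P+\frac{P^2}{2}+\frac{P^{3/2}e^{-P/4}}{\sqrt\pi\,\operatorname{erf}(\sqrt P/2)},
\qquad P=r\big(A+\sqrt{A^2+q/r}\big),
\]
and the filter attains it. The Euclidean value is $3P$. Curvature leaves the gain unchanged, but makes the error quadratic in $P$ when $P$ is large.
\end{ex}

\section{Summary}
On a Cartan--Hadamard manifold of bounded curvature, the geodesic Kalman--Bucy filter computes the intrinsic conditional expectation precisely when the manifold is a D'Atri space, the gain is the Riccati gain, and the prior is the matching Riemannian Gaussian. This gives an exact and stable finite-dimensional filter on spaces of covariance matrices. It also shows that non-positive curvature alone does not justify the procedure. The classification concerns the model \eqref{eq_model}. Anisotropic coefficients, time-dependent gains for the logarithmic sensor, and sensors which do not follow the estimate are outside its scope.

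\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop_geom}}\label{app_geom}
Let $J(m,x)$ be the Jacobian determinant of $\Exp_m$ at $\Log_mx$. It is symmetric in $(m,x)$ \cite[Chapter 6]{Besse}. For a unit-speed geodesic $\gamma$, put $\Theta(s,t)=\log J(\gamma_s,\gamma_t)$ and $\varphi(s,t)=\Theta(s,s+t)$. The polar form of the Laplacian gives, at $(m,x)=(\gamma_s,\gamma_t)$,
\[
\Delta_xf=n+(t-s)\partial_t\Theta,\qquad \Delta_mf=n-(t-s)\partial_s\Theta .
\]
Thus \eqref{eq_DA} says that $\varphi$ does not depend on $s$, for every $\gamma$. The D'Atri property says that $\varphi(s,t)=\varphi(s,-t)$, which by the symmetry of $J$ reads
\begin{equation}\label{eq_period}
\varphi(s,t)=\varphi(s-t,t).
\end{equation}
So \eqref{eq_DA} implies the D'Atri property. Conversely, assume \eqref{eq_period}, and let $\varphi_j(s)$ be the Taylor coefficients of $\varphi(s,\cdot)$ at $0$. If $\varphi_i$ is constant for all $i<j$, the difference of the two sides of \eqref{eq_period} is $\varphi_j'(s)t^{j+1}+O(t^{j+2})$. By induction all the $\varphi_j$ are constant, and analyticity gives \eqref{eq_DA}.

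Reflection in $m$ shows that $\int\Log_mx\,e^{-f/P}dx=0$. This integral equals $P\nabla_mZ$, which gives the first two claims of (i). The third follows by differentiating $Z$ in $P$.

Since $\varphi_2(s)=-\frac16\operatorname{Ric}(\dot\gamma_s,\dot\gamma_s)$, the curvature of a D'Atri surface is constant along every geodesic, which proves (ii).

For (iii), fix $t$. The function $\dot\gamma_0\mapsto\varphi(0,t)$ is continuous on the unit tangent bundle of the closed quotient and is invariant under its geodesic flow. That flow is topologically transitive, so the function is constant. Hence $J$ depends only on distance, that is, $\mmm$ is harmonic. A closed, negatively curved, locally harmonic manifold is locally symmetric \cite{BCG}. \qed

\subsection{Derivation and Stability of the Exact Filter}\label{app_suff}
\begin{lem}[Intertwining]\label{lem_kernel}
Let $p_t(m,x)>0$ be smooth on $[0,\infty)\times\mmm^2$ and a probability density in $x$, and put $\ell=\log p$. Let $\kappa>0$ and $c$ be smooth functions of time such that
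\begin{equation}\label{eq_wave}
\partial_tp+\tfrac\kappa2\Delta_mp=\big(\tfrac q2-c\big)\Delta_xp .
\end{equation}
Assume that $\int(|\nabla_m\ell|^2+|\nabla_x\ell|^2)p\,dx$ is bounded in $m$, locally uniformly in $t$. Let $(m,X)$ have generator
\[
\tfrac\kappa2\Delta_m+\kappa\ip{\nabla_m\ell}{\nabla_m}+\tfrac q2\Delta_x+c\ip{\nabla_x\ell}{\nabla_x},
\]
with $m_0=o$ and $X_0\sim p_0(o,x)dx$. Then there is no explosion, and $m$ is a Brownian motion of speed $\kappa$. Given $(m_t)_{t\leq T}$, the reversed signal $\bar X_s=X_{T-s}$ has initial law $p_T(m_T,x)dx$, and its generator at time $s=T-t$ is
\[
\tfrac q2\Delta+(q-c_t)\ip{\nabla_x\ell_t(m_t,\cdot)}{\nabla}.
\]
\end{lem}
\begin{proof}
Under $\qq$, let $m$ and $X$ be independent Brownian motions of speeds $\kappa$ and $q$ with the given initial laws. Put
\[
L=\mathcal E\Big(\int\ip{\nabla_m\ell}{dm}+\int\tfrac cq\ip{\nabla_x\ell}{dX}\Big),
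\qquad h_t=\big(1-\tfrac{c_t}q\big)\ell_t(m_t,\cdot).
\]
Eliminate the $dm$-integral using It\^o's formula for $\ell_t(m_t,X_t)$. By \eqref{eq_wave},
\[
\log L_T=\ell_T(m_T,X_T)-\ell_0(o,X_0)-\int_0^T\ip{\nabla h_t}{dX_t}
-\int_0^T\Big(q\Delta h_t+\tfrac q2|\nabla h_t|^2\Big)(X_t)\,dt .
\]
By independence, the path of $m$ may be frozen. Let $\mathbb W_x$ be the law of Brownian motion of speed $q$ from $x$. The measure $\int\mathbb W_x\,dx$ is invariant under $X\mapsto\bar X$, and almost everywhere for this measure
\[
\int_0^T\ip{\nabla h_t}{dX_t}+\int_0^T\ip{\nabla h_{T-s}}{d\bar X_s}=-q\int_0^T\Delta h_t(X_t)\,dt .
\]
For $h$ piecewise constant in time, this is the sum of the forward and backward It\^o formulas. The general case follows by approximation, as $\nabla h$ and $\Delta h$ are jointly continuous. Consequently
\[
p_0(o,X_0)L_T=p_T(m_T,X_T)\bar L_T,\qquad \bar L=\mathcal E\Big(\int\ip{\nabla h_{T-s}}{d\bar X_s}\Big).
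\]
For every non-negative path functional $\Phi$, it follows that
\begin{equation}\label{eq_rev}
\ee_\qq[L_T\Phi(\bar X)\mid m]=\int p_T(m_T,x)\,\ee_x[\bar L_T\Phi(\bar X)]\,dx,
\end{equation}
where $\bar X$ has law $\mathbb W_x$ under $\ee_x$.

Since $\ee_x[\bar L_T]\leq1$ and $T$ is arbitrary, \eqref{eq_rev} gives $\ee_\qq[L_t\phi(X_t)\mid m]\leq\int\phi(x)p_t(m_t,x)dx$ for all $t$ and $\phi\geq0$. Along a localizing sequence $\tau_j$, therefore,
\[
\ee_\qq[L_{T\wedge\tau_j}\log L_{T\wedge\tau_j}]
\leq\tfrac12\int_0^T\ee_\qq\Big[L_t\Big(\kappa|\nabla_m\ell|^2+\tfrac{c^2}q|\nabla_x\ell|^2\Big)\Big]dt<\infty,
\]
with a bound independent of $j$. So $L$ is a martingale. By Girsanov's theorem and local uniqueness, $L_T\qq$ is the law of the stated diffusion, which does not explode.

Now $\ee_\qq[L_T\mid m]\leq1$ has mean one, so it equals one. Hence the law of $m$ is unchanged, and $\ee_x[\bar L_T]=1$ for almost every $x$ and almost every path of $m$. Girsanov's theorem applied in \eqref{eq_rev} identifies the conditional law of $\bar X$.
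\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm_main}]
Take $p=e^{-f/P}/Z(P)$, $\kappa=P^2/r$ and $c=-AP$. The generator in Lemma~\ref{lem_kernel} is then \eqref{eq_gen}. Since $|\nabla_mf|=|\nabla_xf|=d$, equation \eqref{eq_DA} gives $\Delta_mp=\Delta_xp$. Condition (b) says that $\kappa=q-2c$, so \eqref{eq_wave} holds. The integral in the lemma equals $2\delta(P)/P^2$. The lemma gives the law of $m$ and $\pi_t=G_{m_t,P}$. Proposition~\ref{prop_geom}(i) gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_heat}]
The solution $P_t$ stays positive and finite. Take $p_t=\mathsf h_{P_t}$, $\kappa=P_t^2/r$ and $c=-AP_t$. The heat kernel solves the heat equation in each variable, so \eqref{eq_wave} reduces to the Riccati equation.

For $s$ in a compact subset of $(0,\infty)$, heat kernel comparison gives $C^{-1}e^{-Cd^2}\leq\mathsf h_s\leq C$ \cite{CY}. When $\operatorname{Ric}\geq-k'$, a solution $0<u\leq C$ of $\partial_tu=\Delta u$ satisfies $t|\nabla\log u|^2\leq(1+2k't)\log(C/u)$ \cite{Kot}. Applying this from time $s/2$ yields $|\nabla\log\mathsf h_s|\leq C'(1+d)$. Finally, $\int d^2(m,x)\mathsf h_s(m,x)dx$ is bounded in $m$, by \eqref{eq_comp} and It\^o's formula. So Lemma~\ref{lem_kernel} applies.
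\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stab}]
Write $G_m=G_{m,P}$ and $a=1/P$. The first step is a Poincar\'e inequality which is uniform in $m$:
\begin{equation}\label{eq_poinc}
\alpha\operatorname{Var}_{G_m}(\phi)\leq\int|\nabla\phi|^2dG_m .
\end{equation}
The Bakry--\'Emery criterion and \eqref{eq_comp} give it with $\alpha=a-(n-1)k^2$ when this is positive. A positive constant for every $a$ comes from the argument of \cite{BBCG}. Let $\mathcal L=\Delta-a\ip{\nabla f_m}{\nabla}$. By \eqref{eq_comp}, there are $C,R$ depending only on $n,k,a$ such that
\[
\frac{-\mathcal L(1+f_m)}{1+f_m}=\frac{2af_m-\Delta f_m}{1+f_m}\geq a-C\,\mathbf 1_{B(m,R)} .
\]
Multiplying by $\phi^2$ and integrating by parts gives
\[
a\int\phi^2dG_m\leq\int|\nabla\phi|^2dG_m+C\int_{B(m,R)}\phi^2dG_m .
\]
Subtract from $\phi$ its average on the ball. The Poincar\'e inequality on balls, whose constant depends only on $n,k,R$ \cite{Buser}, then gives \eqref{eq_poinc}.

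Let $\pp^*$ be the law of the system with prior $G_o$, so that $\pp=u_0(X_0)\pp^*$. Define a $\G_t$-measurable function $u_t$ and its mean $\bar u_t$ by
\[
u_t(X_t)=\ee^*[u_0(X_0)\mid\G_t,X_t],\qquad
\bar u_t=\int u_t\,dG_{m_t}=\ee^*[u_0(X_0)\mid\G_t].
\]
Put $w(t)=\ee^*[(u_t(X_t)-\bar u_t)^2]=\ee^*[\operatorname{Var}_{G_{m_t}}(u_t)]$. The claim is that $w(t)\leq e^{-q\alpha t}w(0)$. Both sides are continuous in $u_0\in L^2(G_o)$, so $u_0$ may be assumed bounded and continuous.

By Lemma~\ref{lem_kernel}, $u_t(x)$ is the expectation of $u_0$ at the endpoint of the reversed diffusion started from $x$. The coefficients of that diffusion are smooth in space and locally H\"older in time, and its drift grows linearly. Hence $u$ is a bounded classical solution of
\[
\partial_tu=\tfrac q2\Delta u-(qa+A)\ip{\nabla f_{m_t}}{\nabla u}.
\]
Given $\G_T$, the process $u_{T-s}(\bar X_s)$ is thus a bounded martingale with quadratic variation $q\int|\nabla u|^2ds$. For $s\leq t$ this gives
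\[
\ee^*[u_s(X_s)^2]-\ee^*[u_t(X_t)^2]
=q\int_s^t\ee^*\Big[\int|\nabla u_\sigma|^2dG_{m_\sigma}\Big]d\sigma
\geq q\alpha\int_s^tw(\sigma)\,d\sigma .
\]
As $\bar u$ is a martingale, $\ee^*[\bar u_t^2]$ is non-decreasing. Hence $w(t)\leq w(s)-q\alpha\int_s^tw$ for all $s\leq t$, which proves the claim.

Finally, $w(0)=\chi^2$, $\pi_t=(u_t/\bar u_t)G_{m_t}$, and $\pp=\bar u_t\pp^*$ on $\G_t$. By \eqref{eq_bar} and the Cauchy--Schwarz inequality,
\begin{align*}
\ee\|\pi_t-G_{m_t}\|_{L^1}&=\ee^*\int|u_t-\bar u_t|\,dG_{m_t}\leq\sqrt{w(t)},\\
\ee[d(m_t,\hat X_t)]&\leq\ee^*\Big|\int(u_t(x)-\bar u_t)\Log_{m_t}x\;G_{m_t}(dx)\Big|\leq\sqrt{\delta(P)w(t)}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Necessity in Theorem~\ref{thm_main}}\label{app_nec}
Assume that the filter is exact on $[0,T]$. The plan is to regard the path of the filter as a control. Exactness forces the likelihood of every such path to be one. This identity extends to controls which occupy several points at once, and then to controls with large weights of both signs. The latter localize the signal near any chosen point, where the geometry can be read off.

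Set
\[
a=\frac1{rK},\qquad \omega=qa+A,\qquad \beta=qa^2+2Aa-\frac1r,\qquad \tilde f(m,x)=f(m,x)-f_o(x).
\]
Condition (b) is the equation $\beta=0$. By \eqref{eq_comp}, $|\nabla_x\tilde f|\leq d(o,m)$.

In this subsection $\qq$ denotes a new reference measure. Under it, $X_0\sim\mu$ and
\[
dX_t=A\nabla f_o(X_t)\,dt+\sqrt q\,E_t\circ dB_t,
\]
while $Y/\sqrt r$ is an independent Brownian motion. Thus $m$ is an independent Brownian motion of speed $rK^2$. Write $dN=\sqrt q\,E\,dB$ and define
\begin{equation}\label{eq_v}
v=\tfrac K2\Delta_mf+\tfrac{aq}2\Delta_x\tilde f+aA\ip{\nabla f_o}{\nabla_x\tilde f}
+\tfrac{\omega^2-A^2}{2q}|\nabla_x\tilde f|^2-\tfrac1rf .
\end{equation}
Let $\varrho=(1+2f_o)^{1/2}$. For $m$ in a compact set, \eqref{eq_comp} gives
\begin{equation}\label{eq_vbound}
|\tilde f(m,x)|+|v(m,x)+f_o(x)/r|\leq C\varrho(x).
\end{equation}

\begin{lem}[Pathwise Likelihood]\label{lem_path}
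For every continuous $\gamma:[0,T]\to\mmm$ with $\gamma_0=o$, the random variable
\[
L(\gamma)=\mathcal E\Big(\tfrac\omega q\int\ip{\nabla_x\tilde f(\gamma_t,X_t)}{dN_t}\Big)_T
\exp\Big(-a\tilde f(\gamma_T,X_T)+\int_0^Tv(\gamma_t,X_t)\,dt\Big)
\]
satisfies $\ee_\qq[L(\gamma)]=1$.
\end{lem}
\begin{proof}
Since \eqref{eq_model} does not explode, Girsanov's theorem shows that the law $\pp$ of $(X,Y)$ on $[0,T]$ has a density $L$ with respect to $\qq$, where
\[
\log L=\tfrac Aq\int\ip{\nabla_x\tilde f}{dN}-\tfrac{A^2}{2q}\int|\nabla_x\tilde f|^2dt
-a\int\ip{\nabla_mf}{dm}-\tfrac1r\int f\,dt .
\]
As $\tilde f(o,\cdot)=0$, It\^o's formula gives
\[
\tilde f(m_T,X_T)=\int\ip{\nabla_mf}{dm}+\int\ip{\nabla_x\tilde f}{dN}
+\int\Big(\tfrac{rK^2}2\Delta_mf+\tfrac q2\Delta_x\tilde f+A\ip{\nabla f_o}{\nabla_x\tilde f}\Big)dt .
\]
Eliminating the $dm$-integral shows that $L=L(m)$.

Exactness means that $\ee[\Log_{m_t}X_t\mid\G_t]=0$ for almost every $t$. By the innovations theorem, $Y/\sqrt r$ is then a Brownian motion under $\pp$. So $\pp=\qq$ on $\G_T$, and $\ee_\qq[L\mid\G_T]=1$. By independence, $\ee_\qq[L(\gamma)]=1$ for almost every Brownian path $\gamma$. The law of Brownian motion has full support among continuous paths from $o$, so it remains to prove continuity in $\gamma$.

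The map $\gamma\mapsto L(\gamma)$ is continuous in probability. It suffices to bound it in $L^2(\qq)$ over paths lying in a compact subset of $\mmm$. The stochastic exponential has a bounded integrand, and hence bounded moments of every order. For the other factor, $|\nabla\varrho|\leq1$ and $\frac q2\Delta\varrho+A\ip{\nabla f_o}{\nabla\varrho}\leq C\varrho$. Apply It\^o's formula to $\varrho(X)$ on $[t,T]$ and average over $t\in[0,T]$. This gives
\[
\varrho(X_T)\leq C\int_0^T\varrho(X_t)\,dt+2M^*,\qquad
M^*=\sup_{t\leq T}\Big|\int_0^t\ip{\nabla\varrho}{dN}\Big| .
\]
By \eqref{eq_vbound}, the quadratic term $-f_o/r$ absorbs all the linear terms. So the second factor of $L(\gamma)$ is at most $Ce^{CM^*}$, which has moments of every order.
\end{proof}

For a finitely supported signed measure $\eta=\sum_i\eta_i\delta_{m_i}$, write
\[
F_\eta=\sum_i\eta_if_{m_i},\qquad v_\eta=\sum_i\eta_iv(m_i,\cdot),\qquad b_\eta=\sum_i\eta_ib(m_i,\cdot),
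\]
where
\[
b=\beta f+\tfrac K2\Delta_mf-\tfrac A2\Delta_xf .
\]
When $\eta$ has total mass one, put
\begin{equation}\label{eq_V}
\Psi_\eta=\tfrac\omega qF_\eta-af_o,\qquad V_\eta=b_\eta-\tfrac{\omega^2}{2q}|\nabla F_\eta|^2 .
\end{equation}
Let $\mathcal T^\eta_t$ be the Feynman--Kac semigroup of $\frac q2\Delta+V_\eta$, acting on non-negative functions. It is symmetric with respect to $dx$.

Fix $t_0\in(0,T)$, let $\tau=T-t_0$, and define a measure $\nu$ by
\[
\int\phi\,d\nu=\ee_\qq\Big[\phi(X_{t_0})\exp\int_0^{t_0}v(o,X_t)\,dt\Big].
\]
Its density is the $\mu$-integral of a positive continuous fundamental solution. By Fatou's lemma it is lower semicontinuous and positive, and so it is locally bounded away from zero.

\begin{lem}[Signed Controls]\label{lem_signed}
For every finitely supported signed measure $\eta$ of total mass one,
\begin{equation}\label{eq_signed}
\int e^{-\Psi_\eta}\,\mathcal T^\eta_\tau\big(e^{\Psi_\eta}\big)\,d\nu=1 .
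\end{equation}
\end{lem}
\begin{proof}
Suppose first that all $\eta_i\geq0$. Divide $[t_0,T]$ into $j$ equal intervals, and consider the step path which equals $o$ on $[0,t_0]$ and spends the fraction $\eta_i$ of each interval at $m_i$. Modify it on a subset of $(t_0,T]$ of measure at most $1/j$ to obtain a continuous path $\gamma^j$ ending at $o$. All these paths can be kept in one compact set. Put
\[
\theta^j_t=\tfrac\omega{\sqrt q}E_t^{-1}\nabla_x\tilde f(\gamma^j_t,X_t),\qquad
\theta_t=\mathbf 1_{\{t>t_0\}}\tfrac\omega{\sqrt q}E_t^{-1}\nabla(F_\eta-f_o)(X_t).
\]
These processes are uniformly bounded. By continuity of $X$ and $E$, $\int_0^t\theta^jds\to\int_0^t\theta\,ds$ almost surely for every $t$. Likewise,
\[
\exp\int_0^Tv(\gamma^j_t,X_t)\,dt\longrightarrow
R_\eta\triangleq\exp\Big(\int_0^{t_0}v(o,X_t)\,dt+\int_{t_0}^Tv_\eta(X_t)\,dt\Big)
\]
almost surely, and boundedly by \eqref{eq_vbound}.

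The exponentials $D^j=\mathcal E(\int\theta^j\cdot dB)_T$ converge weakly in $L^2(\qq)$ to $\mathcal E(\int\theta\cdot dB)_T$. To see this, work in the filtration generated by $X_0$ and $B$. The sequence is bounded in $L^2$, so let $D$ be a weak limit point. Then $D\geq0$ and $\ee_\qq[D\mid X_0]=1$. For $s<t$ and bounded $\phi$ measurable at time $s$,
\[
\ee_\qq\Big[D^j\phi\,\Big(B_t-B_s-\int_s^t\theta^jd\sigma\Big)\Big]=0 .
\]
The last factor converges strongly in $L^2$, so $B-\int\theta\,dt$ is a martingale under $D\qq$. Represent the density process of $D$ as $D_t=1+\int_0^tz\cdot dB$. The drift of $D_t(B_t-\int_0^t\theta\,ds)$ must vanish, so $z_t=D_t\theta_t$. This identifies $D$.

Since $\tilde f(\gamma^j_T,\cdot)=0$, Lemma~\ref{lem_path} gives in the limit
\begin{equation}\label{eq_entire}
\ee_\qq\Big[\exp\Big(\int_0^T\theta\cdot dB-\tfrac12\int_0^T\theta\cdot\theta\,dt\Big)R_\eta\Big]=1 .
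\end{equation}
Now fix the points $m_i$ and let the weights range over the complex hyperplane $\sum\eta_i=1$, with the dot product extended bilinearly. The integrand is entire in the weights. For weights in a bounded set, \eqref{eq_vbound} gives $\operatorname{Re}v_\eta\leq-f_o/r+C\varrho\leq C'$, and $\theta$ is bounded. The integrand is therefore locally bounded in $L^2(\qq)$, and its expectation is entire. It equals one on the real simplex, so it equals one everywhere. In particular \eqref{eq_entire} holds for signed weights.

Under the change of measure in \eqref{eq_entire}, the drift of $X$ after time $t_0$ is $A\nabla f_o+\omega\nabla(F_\eta-f_o)=q\nabla\Psi_\eta$. Relative to Brownian motion of speed $q$, this diffusion has density
\[
\exp\Big(\Psi_\eta(X_T)-\Psi_\eta(X_{t_0})-\tfrac q2\int_{t_0}^T\big(\Delta\Psi_\eta+|\nabla\Psi_\eta|^2\big)(X_t)\,dt\Big).
\]
So \eqref{eq_signed} follows from the Markov property at $t_0$ and the identity
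\[
v_\eta-\tfrac q2\big(\Delta\Psi_\eta+|\nabla\Psi_\eta|^2\big)=V_\eta .
\]
To check this identity, let $\tilde F=F_\eta-f_o$. From $|\nabla f_{m_i}|^2=2f_{m_i}$,
\[
\sum_i\eta_i|\nabla_x\tilde f(m_i,\cdot)|^2=2F_\eta-|\nabla f_o|^2-2\ip{\nabla f_o}{\nabla\tilde F}.
\]
Insert this in \eqref{eq_v}, and use $q\Psi_\eta=Af_o+\omega\tilde F$ and $(\omega^2-A^2)/q=\beta+1/r$. The terms without Laplacians sum to $\beta F_\eta-\frac{\omega^2}{2q}|\nabla f_o+\nabla\tilde F|^2$. The others sum to $\frac K2\sum_i\eta_i\Delta_mf(m_i,\cdot)-\frac A2\Delta F_\eta$. Together these give \eqref{eq_V}.
\end{proof}

\begin{lem}[Semiclassical Inequality]\label{lem_semi}
For all $(m,x)\in\mmm^2$,
\begin{equation}\label{eq_semi}
\big|2\beta f+K(\Delta_mf-n)-A(\Delta_xf-n)\big|\leq|\omega|\,(\Delta_xf-n).
\end{equation}
\end{lem}
\begin{proof}
Fix $x$. Let $\zeta$ be a finitely supported signed measure of mass zero with $\nabla F_\zeta(x)=0$, and let $H=\Hess F_\zeta(x)$. Take $\eta=\delta_o+s\zeta$ with $s\to\infty$. For a non-zero $\phi\in C_c^\infty(T_x\mmm)$ with $0\leq\phi\leq1$, put $\psi_s=\phi(\sqrt s\,\Log_x\cdot)$.

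The support of $\psi_s$ has diameter $O(s^{-1/2})$. Since $\nabla F_\zeta(x)=0$, the oscillation of $\Psi_\eta$ on it stays bounded. The density of $\nu$ is bounded below there. Hence \eqref{eq_signed} gives $\int\psi_s\,\mathcal T^\eta_\tau\psi_s\leq C$, with $C$ independent of $s$. The semigroup $\mathcal T^\eta$ dominates its version killed on leaving $B(x,1)$, which is self-adjoint. The spectral theorem and Jensen's inequality therefore give
\[
C\geq\|\psi_s\|_2^2\,e^{\tau\mathcal R_s},\qquad
\mathcal R_s=\|\psi_s\|_2^{-2}\int\Big(V_\eta\psi_s^2-\tfrac q2|\nabla\psi_s|^2\Big).
\]
As $\|\psi_s\|_2^2$ has order $s^{-n/2}$, it follows that $\limsup\mathcal R_s/s\leq0$. At the point $\Exp_x(y/\sqrt s)$ one has $\nabla F_\eta=\sqrt s\,Hy+O(1)$ in normal coordinates, so
\[
\lim_{s\to\infty}\frac{\mathcal R_s}s
=b_\zeta(x)-\|\phi\|_2^{-2}\int_{T_x\mmm}\Big(\tfrac q2|\nabla\phi|^2+\tfrac{\omega^2}{2q}|Hy|^2\phi^2\Big)dy .
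\]
The infimum of the subtracted term over $\phi$ is the bottom of the spectrum of a harmonic oscillator, namely $\frac{|\omega|}2\operatorname{tr}|H|$. Applying this to both $\zeta$ and $-\zeta$ gives
\[
2|b_\zeta(x)|\leq|\omega|\operatorname{tr}|H| .
\]
Given $m$, let $m_\lambda=\Exp_x(\lambda\Log_xm)$ and choose
\[
\zeta=\delta_m-\delta_x-\lambda^{-1}(\delta_{m_\lambda}-\delta_x).
\]
Then $\nabla F_\zeta(x)=0$. By \eqref{eq_comp}, both $\Hess f_{m_\lambda}(x)-\mathrm{Id}$ and $b(m_\lambda,x)-b(x,x)$ are $O(\lambda^2)$. As $\lambda\downarrow0$, therefore, $b_\zeta(x)\to b(m,x)-b(x,x)$ and $H\to\Hess f_m(x)-\mathrm{Id}$. The latter is non-negative with trace $\Delta_xf-n$, which proves \eqref{eq_semi}.
\end{proof}

\begin{proof}[Proof of conditions (a) and (b)]
By \eqref{eq_comp}, the Laplacians in \eqref{eq_semi} grow at most linearly in $d(m,x)$, while $f$ grows quadratically. Hence $\beta=0$, which is (b). Since $1/r=aK$, this reads $K=qa+2A$. Therefore
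\[
K=\omega+A,\qquad \omega=\tfrac12(qa+K)>0 .
\]
Now \eqref{eq_semi} gives $K(\Delta_mf-n)\leq K(\Delta_xf-n)$ for all $(m,x)$. Exchanging the two points gives the opposite inequality. So \eqref{eq_DA} holds, and $\mmm$ is a D'Atri space.
\end{proof}

\begin{proof}[Proof of condition (c)]
By (a) and (b), $V_\eta=\frac\omega2\Delta F_\eta-\frac{\omega^2}{2q}|\nabla F_\eta|^2$. Consequently $\phi\mapsto e^{\omega F_\eta/q}\,\mathcal T_t^\eta(e^{-\omega F_\eta/q}\phi)$ is the semigroup of the non-exploding diffusion $\xi^\eta$ with generator $\frac q2\Delta-\omega\ip{\nabla F_\eta}{\nabla}$. Start $\xi^\eta$ from $G_{o,P}$, and let $u=d\nu/dG_{o,P}$, which is lower semicontinuous. By the symmetry of $\mathcal T^\eta$, equation \eqref{eq_signed} becomes
\begin{equation}\label{eq_u}
\ee[u(\xi^\eta_\tau)]=1\qquad\text{for every finitely supported signed $\eta$ of mass one.}
\end{equation}
It will be shown that $u=1$ almost everywhere. Write $\mmm=\rr^l\times\mmm'$, where $\mmm'$ does not split off a line, and let $o'$ be the $\mmm'$-component of $o$. Either factor may be a point.

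Fix $x\in\mmm'$ and $\varepsilon>0$. For each unit-speed geodesic $\gamma$ of $\mmm'$ with $\gamma_0=x$, there is an $m\in\mmm'$ such that
\begin{equation}\label{eq_strict}
\int_0^\varepsilon\big(\partial_t^2f_m(\gamma_t)-1\big)dt>0 .
\end{equation}
Otherwise, by \eqref{eq_comp} and analyticity, every $t\mapsto d^2(m,\gamma_t)$ would be a monic quadratic on $\rr$. The two Busemann functions of $\gamma$ would then sum to zero. Being convex, both would be affine, with parallel unit gradient, and $\mmm'$ would split off a line.

Condition \eqref{eq_strict} is open in $\dot\gamma_0$, so finitely many points $m_i$ serve for all directions. Let $m_i^*$ be the reflection of $m_i$ in $x$, and put
\[
\zeta=\sum_i(\delta_{m_i}+\delta_{m_i^*}-2\delta_x).
\]
Along each ray from $x$, the function $F_\zeta$ is convex with initial derivative zero. By compactness of the set of directions, its radial derivative is at least some $c_\varepsilon>0$ outside $B(x,\varepsilon)$.

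Regard $\zeta$ as a measure on $\{0\}\times\mmm'$, and take $\eta=\delta_{(z,o')}+s\zeta$ with $z\in\rr^l$ and $s\geq0$. The two components of $\xi^\eta$ are independent. The first is an Ornstein--Uhlenbeck process. Its law at time $\tau$ is a Gaussian $\Gamma_y$ with fixed non-degenerate covariance, whose mean $y$ can be prescribed through the choice of $z$. The distance from $x$ to the second component has martingale part a Brownian motion of speed $q$. By \eqref{eq_comp}, its drift is at most $C_\varepsilon-s\omega c_\varepsilon$ whenever the distance is at least $\varepsilon$. So the probability that the distance exceeds $2\varepsilon$ at time $\tau$ tends to zero as $s\to\infty$.

Letting $\varepsilon\to0$ shows that $\Gamma_y\otimes\delta_x$ is a weak limit of laws of $\xi^\eta_\tau$. By \eqref{eq_u} and lower semicontinuity,
\[
I(y,x)\triangleq\int u(z',x)\,\Gamma_y(dz')\leq1\qquad\text{for all }(y,x).
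\]
For $s=0$, equation \eqref{eq_u} says that $I(y,\cdot)$ has mean one under a positive density on $\mmm'$. Hence $I=1$ almost everywhere. By uniqueness of Laplace transforms, a non-negative function whose Gaussian convolution is one equals one almost everywhere. Thus $u=1$ almost everywhere, and $\nu=G_{o,P}$.

This holds for every $t_0\in(0,T)$. Since $v(o,\cdot)$ is bounded above, $\nu$ converges weakly to $\mu$ as $t_0\downarrow0$. Therefore $\mu=G_{o,P}$, and Theorem~\ref{thm_main} is proved.
\end{proof}

\end{document}
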